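# Output-Sensitive Approximation of Convex Pareto Fronts by the Reference Point Method for Any Fixed Number of Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract:** A convex optimization problem with a fixed number $k$ of objectives, each varying by at most $D$, is considered. Let $n$ be the least number of attainable points whose convex hull approximates the Pareto front within $\varepsilon$. For fixed $\theta>0$, a randomized method is given which does not know $n$ and certifies the accuracy $(1+\theta)\varepsilon$ after an expected number of $O\big(n^{\lfloor k/2\rfloor}(\ln n+\ln\ln(D/\varepsilon))\big)$ scalar solves. For $k=3$ the bound has one more factor $\ln\ln(D/\varepsilon)$. The solves may be inexact, so certified reduced-order solutions of reference point problems can be used. For methods that see only objective vectors, the exponent $\lfloor k/2\rfloor$ cannot be lowered, and the double logarithm is needed already for bicriterial heat control problems with $n\le4$.

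*Keywords:* Multiobjective optimization, optimal control, reference point method, output-sensitive complexity, a-posteriori error analysis.

## 1. INTRODUCTION

Pareto fronts are usually computed by solving one scalar problem after another. In PDE-constrained optimization each of these problems is expensive. Banholzer et al. (2017) reduce the cost of a single solve for a bicriterial heat control problem by combining the reference point method with proper orthogonal decomposition (POD) and an a-posteriori estimator. The other factor in the total cost is the number of solves. It becomes decisive when objectives are added, for instance one comfort criterion for each room of a building.

For $k$ objectives and a tolerance $\varepsilon$, worst-case estimates have the order $\varepsilon^{-(k-1)/2}$; see Rote (1992), Ararat et al. (2023) and Alshahrani (2026). Polynomial-time methods for relative errors are given by Helfrich et al. (2023) and Nemesch et al. (2025). Such estimates do not improve when the front can be described by a small number $n$ of points.

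If the front is exactly polyhedral with $n$ vertices and the solves are exact, then $O(n^{\lfloor k/2\rfloor})$ weighted sums suffice; see Dobkin et al. (1986) and Bökler and Mutzel (2015). Inexact solves are treated by Bhattacharyya et al. (2023) for polytopes with well separated vertices. For general convex curves of length $D$, Daskalakis et al. (2016) show that the chord algorithm exceeds $n$ by a factor of order $\ln(D/\varepsilon)/\ln\ln(D/\varepsilon)$ in the worst case. They also show that every weighted sum method loses a factor of order $\ln\ln(D/\varepsilon)$.

In this paper we extend the bound for exact polyhedra to all bounded convex fronts and to inexact solves. We allow a fixed factor $1+\theta$ in the tolerance. The number of solves then grows only by the factor $\ln n+\ln\ln(D/\varepsilon)$, with one more double logarithm if $k=3$. No smoothness, curvature or separation is assumed. We are not aware of an earlier bound for general $k$ that is polynomial in $n$ and sublogarithmic in $1/\varepsilon$.

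The proof uses several known tools:

- geometric rounding, as in Papadimitriou and Yannakakis (2000);
- centerpoints, see Rado (1946);
- simplices of maximal volume, as in Awerbuch and Kleinberg (2004);
- the shallow cuttings of Matoušek (1992);
- the multiplicative updates of Littlestone (1988) and Clarkson (1993).

The main new step is Lemma 6, which approximately recovers one point of an unknown optimal approximation from very few solves.

Section 2 fixes the problem and explains how reference point problems provide the solves. Section 3 contains the recovery step. The algorithm and the main result, Theorem 10, follow in Section 4. Lower bounds are proved in Section 5, and Section 6 lists what remains open.

*Notation:* Inequalities between vectors are meant componentwise. We put $\mathbf 1=(1,\dots,1)$ and $W=\{w\in\mathbb R^k\,|\,w\ge0,\ w\cdot\mathbf 1=1\}$. A vector $f\in\mathbb R^k$ is identified with the affine function $f(w)=w\cdot f$ on $W$, and a constant $t$ with $t\mathbf 1$. Generic constants $C$ depend only on $k$ and $\theta$.

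## 2. PROBLEM FORMULATION

### 2.1 The multiobjective problem

Our model problem is governed by

$$y_t-\Delta y=\sum_{l=1}^m u_l\chi_l\ \text{ in }(0,T)\times\Omega,\qquad \frac{\partial y}{\partial\boldsymbol n}=0,\qquad y(0)=y_\circ,\tag{1}$$

with a bounded Lipschitz domain $\Omega$ and $\chi_l,y_\circ\in L^\infty(\Omega)$. The controls belong to $\mathcal U_{\sf ad}=\{u\in\mathcal U\,|\,u_a\le u\le u_b\}$, where $\mathcal U=L^2(0,T)^m$. For $k\ge2$ and subdomains $\Omega_i\subset\Omega$ we minimize

$$\hat J_i(u)=\tfrac12\|y(T)-y_\Omega\|^2_{L^2(\Omega_i)}\quad(i<k),\qquad \hat J_k(u)=\tfrac12\|u\|_{\mathcal U}^2.\tag{2}$$

The case $k=2$, $\Omega_1=\Omega$ is the problem of Banholzer et al. (2017).

Let $\mathcal J=\hat J(\mathcal U_{\sf ad})$. Sections 3 and 4 apply to every nonempty set $\mathcal J\subset\mathbb R^k$ with the following property.

**(A)** A point $z^\circ$ and a number $D$ are known such that $z^\circ<f\le z^\circ+D\mathbf 1$ for all $f\in\mathcal J$. The minimum $\varphi(w)=\min_{f\in\mathcal J}f(w)$ is attained for every $w\in W$.

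The function $\varphi$ is concave. Problem (1)–(2) satisfies (A), because its objectives are convex, continuous and bounded on the weakly compact set $\mathcal U_{\sf ad}$.

**Definition 1.** For a finite set $S\subset\mathcal J$ let
$$\operatorname{err}(S)=\max_{w\in W}\Big(\min_{f\in S}f(w)-\varphi(w)\Big).$$
The least cardinality of such a set with $\operatorname{err}(S)\le\varepsilon$ is denoted by $n(\varepsilon)$.

By the minimax theorem, $\operatorname{err}(S)\le\varepsilon$ holds if and only if for every $f\in\mathcal J$ some convex combination of $S$ is at most $f+\varepsilon\mathbf 1$. For convex objectives, the same combination of the controls is admissible and at least as good.

### 2.2 Scalar solves

From now on $0<\theta\le1$ and $0<\varepsilon\le D/16$. We set
$$\delta=\theta\varepsilon/5,\qquad \Lambda=\ln\ln(D/\varepsilon)\ge1.$$

**Definition 2.** A *solve* at $w\in W$ returns some $f_w\in\mathcal J$ with $\tilde\varphi(w):=f_w(w)\le\varphi(w)+\delta$.

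All results of solves are stored. For (1)–(2), a solve is obtained from the distance function $F_z(u)=\frac12|\hat J(u)-z|^2$ with a distant reference point $z$.

**Lemma 3.** Let $z=z^\circ-(kD^2/\delta)\,w$. Suppose that $\tilde u\in\mathcal U_{\sf ad}$ and $\zeta\in\mathcal U$ satisfy
$$\langle\nabla F_z(\tilde u)+\zeta,u-\tilde u\rangle_{\mathcal U}\ge0\ \text{ for all }u\in\mathcal U_{\sf ad},\qquad \|\zeta\|_{\mathcal U}\|u_b-u_a\|_{\mathcal U}\le kD^2/2.$$
Then $w\cdot\hat J(\tilde u)\le\varphi(w)+\delta$.

**Proof.** Since $z<\hat J(u)$ on $\mathcal U_{\sf ad}$, the function $F_z$ is convex there. Hence $F_z(\tilde u)-F_z(u)\le\langle\zeta,u-\tilde u\rangle_{\mathcal U}\le kD^2/2$ for admissible $u$. Up to a constant,
$$F_z(u)=(kD^2/\delta)\,w\cdot\hat J(u)+\tfrac12|\hat J(u)-z^\circ|^2,$$
and the last term lies in $[0,kD^2/2]$. This gives the claim. □

The function $\zeta$ is the perturbation computed by the a-posteriori estimator in Kammann et al. (2013) and Banholzer et al. (2017). Thus Lemma 3 is a computable acceptance test for a POD solution.

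## 3. RECOVERING ONE POINT OF AN OPTIMAL APPROXIMATION

Until Section 4.3 the integer $n\ge1$ is a guess for $n(\varepsilon)$, and
$$\lambda=\ln n+\Lambda,\qquad N=n^{\lfloor k/2\rfloor}.$$
If $n\ge n(\varepsilon)$, we fix $p_1,\dots,p_n\in\mathcal J$ with
$$\varphi\le p:=\min_v p_v\le\varphi+\varepsilon.\tag{3}$$
These points enter only the analysis.

For $\eta\ge\varepsilon$, an *$\eta$-majorant of size $s$* is a function $g=\min_{i\le s}g_i$ such that $g\le\varphi+\eta$, where $g_i=f_i+t_i$ with known $f_i\in\mathcal J$ and $t_i\ge0$. In particular, $g-\eta\le\varphi\le g$.

### 3.1 A finite catalogue

Once a majorant is known, an attainable point can be described by few bits.

**Lemma 4.** Let $g$ be an $\eta$-majorant of size $s$ and $0<\tau\le1/4$. Without any solve one can construct finite sets $\mathcal C\subset\mathbb R^k$ and $X\subset W$ with $\ln|\mathcal C|+\ln|X|\le C(\ln(s/\tau)+\Lambda)$ and the following properties.

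(a) For every $f\in\mathcal J$ there is $f^\sharp\in\mathcal C$ with $|f^\sharp-f|\le\tau(f-g+2\eta)$ on $W$.

(b) For every $w\in W$ there is $x\in X$ such that, whenever $f\in\mathcal J$ satisfies $f\le g+\eta$ at $w$ or at $x$, the values of $f-g$ at these two points differ by at most $10\tau\eta$.

**Proof.** (a) Pieces with $t_i>\eta$ are never active and are dropped. Put $R=D+\eta$. Since $f+\eta\ge g$, the minimax theorem gives a convex combination of the vectors $g_i$ which is at most $f+\eta\mathbf 1$. The difference lies in $[0,R]^k$. By Carathéodory's theorem,
$$f+\eta=\sum_{j=0}^ka_jh_j$$
is a convex combination of vectors $h_j\in\{g_i+Re\,|\,i\le s,\ e\in\{0,1\}^k\}$. They satisfy $0\le h_j-g\le2R$ on $W$.

Let $a_*=\tau\eta/(2(k+1)R)$. Round $a_j$ up to the next number $a_j'$ of the form $a_*(1+\tau/2)^l$, $l\in\mathbb N_0$. Then $a_j\le a'_j\le(1+\tau/2)a_j+a_*$ and $1\le\sum a_j'\le1+\tau$. Define $f^\sharp$ by
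$$f^\sharp+\eta=\sum a_j'h_j\Big/\sum a_j'.$$
With $b=f+\eta-g=\sum a_j(h_j-g)$ we obtain
$$b/(1+\tau)\le f^\sharp+\eta-g\le(1+\tau/2)\,b+\tau\eta,$$
which proves the estimate. Let $\mathcal C$ consist of the vectors obtained from all choices of $h_j$ and of $a_j'\le2$. Their number is at most $(Cs\tau^{-1}\ln(2/a_*))^{k+1}$.

(b) Consider the affine functions $c-g_i+2\eta-j\tau\eta$ for $c\in\mathcal C$, $i\le s$ and integers $0\le j\le5/\tau$. Let $X$ contain one point for each sign pattern of these functions on $W$. There are at most $C(s|\mathcal C|/\tau)^{k-1}$ patterns.

Let $x$ and $w$ have the same pattern. Put $b=f-g+2\eta$ and $b^\sharp=f^\sharp-g+2\eta$. By symmetry we may assume $b(w)\le b(x)$, so that $b(w)\le3\eta$ and $0\le b^\sharp(w)\le4\eta$. Each inequality $b^\sharp\le j\tau\eta$ holds at both points or at neither. Therefore
$$(1-\tau)b(x)\le b^\sharp(x)\le b^\sharp(w)+\tau\eta\le(1+\tau)b(w)+\tau\eta,$$
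and $b(x)-b(w)\le7\tau\eta/(1-\tau)\le10\tau\eta$. □

### 3.2 Comparisons

We write
$$\mathcal N(x,\gamma)=\{f\in\mathcal J\,|\,f(x)\le\varphi(x)+\gamma\}$$
and put $\kappa=1/(6k)$. The next lemma compares the near-minimizers at $x$ with a threshold at another weight $\xi$. The set of near-minimizers is shrunk so that all its members give the same answer.

**Lemma 5.** Let $x,\xi\in W$, $b\le\varphi(\xi)+3\eta$, $\gamma\le\eta$ and $\gamma':=\kappa\gamma/20\ge\delta$. Two solves yield a point $x'$ with $\mathcal N(x',\gamma')\subset\mathcal N(x,\gamma)$ and certify one of the statements

- $f(\xi)\ge b-\kappa\eta$ for all $f\in\mathcal N(x',\gamma')$;
- $f(\xi)\le b+\kappa\eta$ for all $f\in\mathcal N(x',\gamma')$.

**Proof.** Put $\alpha=\gamma/(10\eta)$, so that $2\gamma'/\alpha=\kappa\eta$. Solve at $x$ and at $x^+=(1-\alpha)x+\alpha\xi$.

If $\tilde\varphi(x^+)\ge(1-\alpha)\tilde\varphi(x)+\alpha b$, take $x'=x$. For $f\in\mathcal N(x,\gamma')$ we have
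$$\alpha f(\xi)=f(x^+)-(1-\alpha)f(x)\ge\alpha b-\delta-\gamma',$$
which gives the first statement.

Otherwise take $x'=x^+$. For $f\in\mathcal N(x^+,\gamma')$ we have
$$(1-\alpha)\big(f(x)-\varphi(x)\big)+\alpha\big(f(\xi)-b\big)\le2\gamma'.$$
The first term is nonnegative, which gives the second statement. The second term is at least $-3\alpha\eta$. Hence $0.9\,(f(x)-\varphi(x))\le0.4\,\gamma$, and the inclusion follows. □

### 3.3 The recovery step

**Lemma 6.** There is a constant $C_0$ such that the following holds with $K=200nk^3e^{C_0\lambda}$. Let $g$ be an $\eta$-majorant of size at most $4n$, let $x_0\in W$, and let $K\varepsilon\le\gamma_0\le\eta/4$. A randomized procedure with at most $C\lambda$ solves returns some $\bar f\in\mathcal J$. If $n\ge n(\varepsilon)$, then with probability at least $1/2$ there is an index $v$ such that
$$p_v\in\mathcal N(x_0,\gamma_0),\qquad \bar f\le p_v+\frac{K\varepsilon\eta}{\gamma_0}\ \text{ on }\{p_v\le\varphi+\eta/4\}.\tag{4}$$

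**Proof.** *Step 1: the search.* Apply Lemma 4 with $\tau=\kappa/4$. We maintain a pair $(x,\gamma)$ and a set $\mathcal A\subset\mathcal C$ such that
$$\mathcal N(x,\gamma)\subset\mathcal N(x_0,\gamma_0),\qquad f^\sharp\in\mathcal A\ \text{ for all }f\in\mathcal N(x,\gamma).\tag{5}$$
By Lemma 4(a), this holds initially with $(x,\gamma)=(x_0,\gamma_0)$ and $\mathcal A=\{a\in\mathcal C\,|\,a(x_0)\le g(x_0)+\eta/2\}$.

In each round choose a centerpoint $c\in\operatorname{conv}\mathcal A$. This means that every closed half-space containing $c$ contains at least $|\mathcal A|/(k+1)$ points of $\mathcal A$. The convex set
$$B=\{w\in W\,|\,c(w)\le g(w)+\eta\}$$
has full dimension, because $c(x_0)\le g(x_0)+\eta/2$. Let $\xi_1,\dots,\xi_k$ span a simplex of maximal volume in $B$. By Cramer's rule, all points of $B$ have barycentric coordinates in $[-1,1]$ with respect to this simplex.

On $B$ we have $\varphi\ge c-2\eta$. So we can apply Lemma 5 at each $\xi_i$, with $b=c(\xi_i)+2\kappa\eta$ and with $b=c(\xi_i)-2\kappa\eta$. After each application we replace $(x,\gamma)$ by $(x',\gamma')$. At the end of the round one of the following is known to hold for all $f\in\mathcal N(x,\gamma)$:

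1. $f(\xi_i)\ge c(\xi_i)+\kappa\eta$ for a certain $i$;
2. $f(\xi_i)\le c(\xi_i)-\kappa\eta$ for a certain $i$;
3. $|f(\xi_i)-c(\xi_i)|\le3\kappa\eta$ for every $i$.

In case 1, Lemma 4(a) and $c(\xi_i)\le g(\xi_i)+\eta$ give
$$f^\sharp(\xi_i)\ge c(\xi_i)+\kappa\eta-\tau(3+\kappa)\eta>c(\xi_i).$$
We delete all $a$ with $a(\xi_i)\le c(\xi_i)$ from $\mathcal A$. In case 2 we have $f^\sharp(\xi_i)\le c(\xi_i)-\kappa\eta+3\tau\eta<c(\xi_i)$, and we delete all $a$ with $a(\xi_i)\ge c(\xi_i)$.

Both deletions preserve (5) and remove at least the fraction $1/(k+1)$ of $\mathcal A$. By (5), $\mathcal A$ never becomes empty. So case 3 occurs within $(k+1)\ln|\mathcal C|+1\le C\lambda$ rounds, and then we stop. Each round shrinks $\gamma$ by a constant factor. Hence $\gamma\ge\gamma_0e^{-C_0\lambda}$ throughout, for a suitable $C_0$. In particular $\gamma\ge2\varepsilon$, and all applications of Lemma 5 are justified.

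*Step 2: localization.* In case 3, every $f\in\mathcal N(x,\gamma)$ satisfies $|f-c|\le3k\kappa\eta=\eta/2$ on $B$. The convex set $\{f\le g+\eta/4\}$ contains $x_0$, and it contains no point at which $c=g+\eta$. Therefore
$$\{f\le g+\eta/4\}\subset B\quad\text{for all }f\in\mathcal N(x,\gamma).\tag{6}$$
Applying this to an exact minimizer $f^*$ at $x$ shows that $x\in B$.

Put $\alpha=\gamma/(10\eta)$ and $\sigma=(1-\alpha)x+\alpha\operatorname{conv}\{\xi_1,\dots,\xi_k\}\subset B$. Draw $w=(1-\alpha)x+\alpha\xi$ uniformly from $\sigma$, and return $\bar f=f_w$.

Choose $v$ with $p_v(w)=p(w)$. Then $p_v(w)\le f^*(w)+\varepsilon$. Moreover, $f^*(\xi)\le c(\xi)+\eta/2$ and $p_v(\xi)\ge c(\xi)-2\eta$. It follows that
$$(1-\alpha)\big(p_v(x)-\varphi(x)\big)\le\varepsilon+\tfrac52\alpha\eta\le\tfrac34\gamma.$$
Hence $p_v\in\mathcal N(x,\gamma)$. By (5) and (6), it remains to bound $\bar f-p_v$ on $B$.

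*Step 3: accuracy.* Let $e_i=\alpha(\xi_i-\xi_k)$ for $i<k$, and let $\beta=1/(4nk^2)$. On each chord of $\sigma$ parallel to $e_i$, the function $p$ has at most $n$ affine pieces. Discard the points within distance $\beta|e_i|$ of the ends of these pieces.

The orthogonal projection of $\sigma$ along its edge $e_i$ has volume $(k-1)|\sigma|/|e_i|$. By Fubini's theorem, the points discarded for all $i$ together have volume at most $2n\beta k^2|\sigma|=|\sigma|/2$.

So, with probability at least $1/2$, all segments $[w-\beta e_i,w+\beta e_i]$ lie in $\sigma$ and $p$ is affine on each of them. Since $p_v\ge p$ with equality at $w$, we have $p=p_v$ on these segments. The affine function $\bar f-p_v$ is thus at most $\varepsilon$ at $w$ and at least $-\varepsilon$ at $w\pm\beta e_i$. Its increment along $\xi_i-\xi_k$ is therefore at most $2\varepsilon/(\alpha\beta)$ in modulus.

Every point of $B$ has the form $w+\sum_{i<k}t_i(\xi_i-\xi_k)$ with $|t_i|\le2$. Consequently, on $B$,
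$$\bar f-p_v\le\varepsilon+\frac{4k\varepsilon}{\alpha\beta}\le200nk^3\,\frac{\varepsilon\eta}{\gamma}\le\frac{K\varepsilon\eta}{\gamma_0}.\qquad\square$$

## 4. APPROXIMATION OF THE WHOLE FRONT

### 4.1 The coarse phase

The *vertices* of a majorant $g$ are the projections to $W$ of the vertices of $\{(w,t)\,|\,w\in W,\ t\le g(w)\}$. If $g$ has size at most $4n$, there are at most $CN$ of them by the upper bound theorem of McMullen (1970). Since $g-\varphi$ is convex wherever $g$ is affine, it attains its maximum at a vertex.

**Proposition 7.** Let $\eta_*=1600n^2K\varepsilon$. There is a randomized procedure which either aborts or returns an $\eta_*$-majorant of size at most $4n$. It uses at most $CN\lambda$ solves if $k\ne3$, and at most $CN\lambda\Lambda$ solves if $k=3$. For $n\ge n(\varepsilon)$ it aborts with probability at most $Cne^{-n/2}$.

**Proof.** *Sweeps.* A sweep with parameter $\Gamma\ge4\varepsilon$ starts from $G_1=f_w$ for an arbitrary $w$. In stage $s=1,\dots,4n$ it looks for a vertex $x$ of $G_s$ with
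$$d_s:=G_s(x)-\tilde\varphi(x)>s\Gamma.$$
If there is none, $G_s$ is a $5n\Gamma$-majorant and is returned.

Otherwise the sweep calls Lemma 6 at $x_0=x$. The data $g,\eta,\gamma_0$ are specified below. They are such that $\eta$ does not increase during the sweep and
$$K\varepsilon\le\gamma_0\le\min\Big\{\frac\eta4,\frac{d_s}{4s}\Big\},\qquad\frac{K\varepsilon\eta}{\gamma_0}\le\frac\Gamma4.\tag{7}$$
With the output $\bar f$ we set
$$G_{s+1}=\min\{G_s,\ \bar f+s\Gamma+\delta\}.\tag{8}$$
If stage $4n$ is completed, we abort.

Let $n\ge n(\varepsilon)$, and call a stage successful if (4) holds. Suppose that stages $i<s$ are successful with the same index $v$. At the vertex $x$ of stage $s$ we have $p_v(x)\le\varphi(x)+\gamma_0$. Since $\eta$ does not increase, the estimate (4) of stage $i$ applies at $x$. It gives
$$G_s(x)\le p_v(x)+\Gamma/4+i\Gamma+\delta\le\varphi(x)+\gamma_0+(s-\tfrac12)\Gamma.$$
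On the other hand,
$$G_s(x)-\varphi(x)-\gamma_0\ge d_s\big(1-\tfrac1{4s}\big)>(s-\tfrac14)\Gamma.$$
This is a contradiction, so at most $n$ stages are successful. Each completed stage is successful with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, the sweep aborts with probability at most $e^{-n/2}$.

*Case 1: $k=2$ or $n\le\Lambda$.* We run one sweep with $\Gamma=128nK\varepsilon$. In each stage we solve at all vertices and choose $x$ so that $d_s$ is maximal. We take
$$g=G_s,\qquad\eta=\min_{i\le s}d_i+\delta,\qquad\gamma_0=d_s/(4s).$$
Then $g$ is an $\eta$-majorant and $d_s\le\eta\le2d_s$, so (7) holds. The result is an $\eta_*$-majorant.

For $n\le\Lambda$ the sweep costs at most $Cn(N+\lambda)\le CN\lambda$ solves. For $k=2$ each stage creates at most two new vertices, and the cost is at most $Cn\lambda$.

*Case 2: $k\ge3$ and $n>\Lambda$.* Start with a single solve, which is an $\eta$-majorant $g$ for $\eta=D$. While $\eta>\eta_*$, run a sweep in which $g$ and $\eta$ are held fixed and
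$$\Gamma=4\sqrt{K\varepsilon\eta},\qquad\gamma_0=\Gamma/4.$$
Again (7) holds. Afterwards replace $g$ by the result of the sweep and $\eta$ by $5n\Gamma=\frac12\sqrt{\eta\eta_*}$. This halves $\ln(4\eta/\eta_*)$. Hence there are at most $C\Lambda\le Cn$ sweeps, which gives the bound on the probability of aborting.

In each stage we inspect the vertices one at a time and stop at the first violation. A vertex $x$ that passes in stage $s$ satisfies $G_s(x)\le\varphi(x)+s\Gamma+\delta$. Because of the growing shifts in (8), no later piece of the sweep cuts it off. It remains a vertex and passes in all later stages.

So at most $CN$ distinct vertices pass during a whole sweep, and a sweep costs at most $C(N+n\lambda)$ solves. The total is at most $C\Lambda(N+n\lambda)$. This is the asserted bound for $k=3$. For $k\ge4$ we use $n\Lambda\le n^2\le N$. □

### 4.2 The refinement phase

We use the shallow cutting lemma of Matoušek (1992). Consider $M$ hyperplanes in general position in $\mathbb R^k$, and call the number of hyperplanes strictly below a point its *level*. The lemma states that the points of level at most $l$ can be covered by
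$$C\,(1+lr/M)^{\lceil k/2\rceil}\,r^{\lfloor k/2\rfloor}$$
possibly unbounded simplices, the interior of each meeting at most $M/r$ hyperplanes.

**Lemma 8.** Let $\mu$ be a probability measure with rational weights on finitely many affine functions. Then $W$ is covered by at most $CN$ simplices $\rho\subset W$, each with an affine function $h$ such that, for all $w\in\rho$,
$$\mu\{c\,|\,c(w)\le h(w)\}\ge\frac1{8n},\qquad\mu\{c\,|\,c(w)<h(w)\}\le\frac1{2n}.\tag{9}$$

**Proof.** Represent $\mu$ by a list of $M$ functions with repetitions, where $M$ is a multiple of $8nk$. Perturb their graphs into general position. Apply the shallow cutting lemma with $l=M/(4n)$ and $r=8n$, and keep the simplices that contain a point of level exactly $l$.

Every point of such a simplex has at least $l-M/(8n)$ graphs below or through it. It has at most $l+k+M/(8n)\le M/(2n)$ graphs strictly below it. Over almost every $w\in W$ there is a point of level $l$. Intersect the retained simplices with $W\times I$ for a large compact interval $I$, and triangulate the nonvertical facets. This gives the pairs $(\rho,h)$ for the perturbed functions.

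Now let the perturbation tend to zero. The vertices of the simplices and the values of $h$ at them converge along a subsequence. Both inequalities in (9) persist in the limit. Simplices that degenerate can be omitted. □

**Proposition 9.** Given an $\eta_*$-majorant of size at most $4n$, a deterministic procedure with at most $CN\lambda$ solves either aborts or returns $S\subset\mathcal J$ with $\operatorname{err}(S)\le(1+\theta)\varepsilon$. It does not abort if $n\ge n(\varepsilon)$.

**Proof.** Apply Lemma 4 with $\eta=\eta_*$ and $\tau=\delta/(20\eta)$. Then $\ln|\mathcal C|+\ln|X|\le C\lambda$. Let $\mu$ be uniform on $\mathcal C+2\tau\eta$, and declare all points of $X$ *open*.

While open points exist, apply Lemma 8 and choose the pair $(\rho,h)$ for which $\rho$ contains the most open points. Let $q=\lceil k(4+\varepsilon/\delta)\rceil$. Solve at the grid of all points of $\rho$ whose barycentric coordinates are multiples of $1/q$. These are at most $C$ points. Then use the first of the following rules that applies.

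1. If $h(w)<\tilde\varphi(w)-\delta$ at a grid point $w$, give weight zero to all $c$ with $c(w)\le h(w)$ and normalize $\mu$.
2. If $h(w)>\tilde\varphi(w)+\varepsilon+\delta$ at a grid point $w$, double the weights of all $c$ with $c(w)<h(w)$ and normalize $\mu$.
3. Otherwise close all points of $X\cap\rho$.

We abort if all weights vanish, or if rules 1 and 2 are used more than $8n\ln|\mathcal C|$ times in total. Rule 3 closes at least the fraction $1/(CN)$ of the open points, so it is used at most $CN\ln|X|+1$ times. This proves the bound on the number of solves. The output $S$ consists of all returned vectors.

*No abort for $n\ge n(\varepsilon)$.* Put $c_v=p_v^\sharp+2\tau\eta$. Lemma 4(a) and (3) give
$$c_v\ge(1-\tau)p_v+\tau g\ge\varphi,\qquad\min_vc_v\le\varphi+\varepsilon+5\tau\eta\le\varphi+\varepsilon+\delta.$$
Thus rule 1 never deletes any $c_v$, and rule 2 doubles the weight of at least one. By (9), the product $\prod_{v=1}^n\mu(c_v)$ grows at least by the factor $(1-\frac1{8n})^{-n}$ or $2(1+\frac1{2n})^{-n}$, respectively. Both factors are at least $e^{1/8}$. The product starts at $|\mathcal C|^{-n}$ and never exceeds one. So the procedure does not abort.

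*Accuracy for every $n$.* Suppose that rule 3 applies. Let $\psi$ be the minimum of the functions returned at the grid points. The convex function $h-\varphi$ is at most $\varepsilon+2\delta$ at the vertices of $\rho$, and hence on $\rho$. So the convex function $e=h+\delta-\psi$ is at most $\varepsilon+3\delta$ on $\rho$. It is nonnegative on the grid.

Let $w\in\rho$ have barycentric coordinates $a_i$. The integers $\lceil(q-k)a_i\rceil$ sum to at most $q$. Hence some grid point has the form $(1-\frac kq)w+\frac kqw'$ with $w'\in\rho$. Convexity gives
$$e(w)\ge-\frac{k(\varepsilon+3\delta)}{q-k}\ge-\delta.$$
Therefore $\psi\le h+2\delta\le\varphi+\varepsilon+4\delta$ on $\rho$.

Finally let $w\in W$ be arbitrary, and let $x\in X$ be as in Lemma 4(b). Since $x$ has been closed, some $f\in S$ satisfies $f(x)\le\varphi(x)+\varepsilon+4\delta$. Applying Lemma 4(b) to $f$ and to an exact minimizer $f^*$ at $w$, we get
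$$f(w)-f^*(w)\le f(x)-f^*(x)+20\tau\eta\le\varepsilon+5\delta=(1+\theta)\varepsilon.\qquad\square$$

### 4.3 The main result

**Theorem 10.** Let $k\ge2$ and $\theta\in(0,1]$ be fixed, let (A) hold, and let $0<\varepsilon\le D/16$. There is a randomized algorithm which accesses $\mathcal J$ only through solves of accuracy $\theta\varepsilon/5$ and whose output $S\subset\mathcal J$ always satisfies $\operatorname{err}(S)\le(1+\theta)\varepsilon$. For $k\ne3$ its expected number of solves is at most
$$C\,n(\varepsilon)^{\lfloor k/2\rfloor}\Big(\ln n(\varepsilon)+\ln\ln\frac D\varepsilon\Big).$$
For $k=3$ this bound holds with an additional factor $\ln\ln(D/\varepsilon)$. The algorithm does not need to know $n(\varepsilon)$.

**Proof.** For $n=1,2,4,\dots$ run the procedures of Propositions 7 and 9 until neither aborts. The output is correct for every guess $n$.

Let $b(n)$ be the bound on the number of solves of one run. The runs with $n<2n(\varepsilon)$ cost at most $Cb(n(\varepsilon))$ together. A run with $n\ge2n(\varepsilon)$ takes place only if the run with $n/2$ has aborted, which has probability at most $Cne^{-n/4}$. Since $b(n)\le Cn^kb(1)$, these runs contribute at most $Cb(1)$ to the expectation. □

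**Remark 11.** By Lemma 3, Theorem 10 bounds the number of reference point problems for (1)–(2). The constant does not depend on $m$, on the data of the PDE or on its discretization. We have counted solves only. The other operations concern finite sets and polytopes in $\mathbb R^k$. We make no statement about the POD rank needed to pass the test of Lemma 3. ◇

## 5. LOWER BOUNDS

In this section a method knows $z^\circ$, $D$ and $\varepsilon$. It chooses scalar functions $\Psi$ adaptively and receives an exact minimizer of $\Psi$ over $\mathcal J$, with no control over ties. It sees neither the controls nor the data of the problem. It *succeeds* if the returned vectors form a set $S$ with $\operatorname{err}(S)\le2\varepsilon$.

### 5.1 The exponent

**Theorem 12.** For every $n\ge k+2$ and all sufficiently small $\varepsilon/D$ there is a family of polytopes $\mathcal J$ with (A) and $n(\varepsilon)\le n$ that has the following property. A randomized method which uses at most $t$ convex functions $\Psi:\mathbb R^k\to\mathbb R$, and succeeds on each member with probability at least $1/2$, has $t\ge n^{\lfloor k/2\rfloor}/C$.

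**Proof.** Let $P\subset\mathbb R^k$ be a cyclic polytope with $n-1$ vertices. It has at least $n^{\lfloor k/2\rfloor}/C$ facets. After a generic rotation, a strong contraction along $\mathbf 1$ and possibly a reflection, at least half of the facets have positive inner normals. Place $P$ in the interior of the box in (A).

For each such facet $F$, let $b_F$ be its barycenter minus $3\varepsilon\mathbf 1$, and put $\mathcal J_F=\operatorname{conv}(P\cup\{b_F\})$. Success on $\mathcal J_F$ requires a returned point outside $P$. For small $\varepsilon$ we have $(b_F+b_{F'})/2\in P$ whenever $F\ne F'$.

For each $\Psi$ fix a minimizer $f$ over $P$ and a subgradient $a$ at $f$ with $a\cdot(f'-f)\ge0$ for all $f'\in P$. Then $f$ also minimizes $\Psi$ over $\mathcal J_F$, and is the answer given, unless $a\cdot(b_F-f)<0$. By the midpoint property, this exception occurs for at most one $F$. So a deterministic method succeeds on at most $t$ members. Averaging over the random choices proves the claim. □

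### 5.2 The double logarithm

The idea of hiding a corner among many scales goes back to Daskalakis et al. (2016). We show that it also applies to arbitrary reference points and to the control problem (1)–(2).

Call $\Psi(f)=\psi_1(f_1)+\psi_2(f_2)$ *separable* if both $\psi_i$ are convex, nondecreasing and differentiable. This covers weighted sums. It also covers reference points $z$ at any distance from the front, through $\psi_i(f_i)=\frac12\max\{f_i-z_i,0\}^2$.

**Theorem 13.** Let $r\ge1$ and $M\ge4$ be integers with $D\ge50r^2(10M)^M\varepsilon$. There is a family of problems (1)–(2) with $k=2$, $\Omega_1=\Omega=(0,1)^2$ and $m=r(M+1)$, satisfying (A) and $n(\varepsilon)\le3r+1$, that has the following property. A randomized method which uses at most $t$ separable functions, and succeeds on each member with probability at least $1/2$, has $t\ge(r\ln M)/7$.

**Proof.** *Step 1: polygons.* Put $Q=10M$. For $j\in\{0,\dots,M-1\}^r$ consider a decreasing polygon made of blocks $b=1,\dots,r$, each with edges $i=0,\dots,M$. With $\sigma_b=2-b/r$, edge $i$ of block $b$ has width and drop
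$$a=10r\varepsilon Q^i,\qquad d=\sigma_ba+\frac\varepsilon M+\begin{cases}8\varepsilon&\text{if }i=j_b,\\0&\text{otherwise.}\end{cases}$$

The steepness $d/a$ lies in $(\sigma_b,\sigma_b+1/r)$, and $Q>1+8M$. So every possible steepness of an edge exceeds every possible steepness of a later edge. The total width and the total drop do not depend on $j$ and are at most $40r^2Q^M\varepsilon$. When the endpoints are fixed, each node has a fixed abscissa and at most two possible heights, which differ by $8\varepsilon$.

*Step 2: realization.* Number the edges by $l=1,\dots,m$, with widths $a_l$ and drops $d_l$. Let $e_l$ be orthonormal Neumann eigenfunctions of $-\Delta$ with eigenvalues $\nu_l$. Put $\omega_l(t)=e^{-\nu_l(T-t)}$ and $\bar\omega_l=\omega_l/\|\omega_l\|_{L^2(0,T)}$. For a large number $R$ let
$$R_l=\sqrt{R^2+2d_l},\qquad c_l=\frac{\sqrt{R^2+2a_l}-R}{R_l-R}.$$
We choose $y_\circ=0$ and
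$$\chi_l=\frac{c_le_l}{\|\omega_l\|_{L^2(0,T)}},\qquad y_\Omega=\sum_l(R+c_lR_l)e_l,\qquad R\bar\omega_l\le u_l\le R_l\bar\omega_l.$$
With $v_l=\langle u_l,\bar\omega_l\rangle_{L^2(0,T)}\in[R,R_l]$ we find
$$\hat J_1=\tfrac12\sum_l\big(R+c_l(R_l-v_l)\big)^2,\qquad\hat J_2\ge\tfrac12\sum_lv_l^2,$$
with equality for the admissible controls $u_l=v_l\bar\omega_l$.

The $l$-th pair of summands traces a convex arc of width $a_l$ and drop $d_l$. Its steepness tends uniformly to $d_l/a_l$ as $R\to\infty$. Fix $R$, the same for all $j$, so large that the strict inequalities for the steepness in Step 1 persist and each arc lies within vertical distance $\varepsilon$ of its chord.

The Pareto front is then the concatenation of these arcs. It is the graph of a convex function $\Phi$ through the nodes of the polygon. Both objectives have the minimum $mR^2/2$, and (A) holds with $z^\circ=(mR^2/2-\varepsilon)\mathbf 1$.

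Select the endpoints of all blocks and of the edges $j_b$. In block $b$, the function $\sigma_bs+\Phi(s)$ is decreasing, and its total decrease outside edge $j_b$ is $\varepsilon$. So the polygon through the selected points lies within vertical distance $\varepsilon$ of the front. Hence $n(\varepsilon)\le3r+1$.

*Step 3: each solve has at most eight possible answers.* We return the leftmost minimizer on the front. The right derivative of $\psi_1(s)+\psi_2(\Phi(s))$ is
$$\psi_1'(s)-|\Phi'_+(s)|\,\psi_2'(\Phi(s)).$$
Suppose that, for one member of the family, it is nonnegative at a point of edge $l$ other than its right end. At the right end of edge $l+1$, every member is less steep than at that point. Every member is also lower there, because each drop exceeds $8\varepsilon$. So either the front ends there, or the derivative is nonnegative there for every member.

Applying this to the leftmost answer in the family shows that all answers lie on two fixed consecutive edges. Each answer is therefore determined by the heights of three nodes.

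*Step 4: counting.* The common node of edges $j_b$ and $j_b+1$ lies below the chord across these two edges by
$$8\varepsilon+\frac\varepsilon M-\frac{8\varepsilon+2\varepsilon/M}{1+Q}>7\varepsilon.$$
This chord has steepness less than $2$. For the weight normal to it, the error exceeds $7\varepsilon/3$ unless a returned point lies in the relative interior of the union of the two edges. Each point meets this requirement for at most two values of $j_b$.

A deterministic method has at most $8^t$ sequences of answers. A sequence with $t_b$ points in the interior of block $b$ is successful for at most $\prod_b2t_b\le e^t$ members. Averaging over the random choices gives $(8e)^t\ge M^r/2$, and the claim follows. □

**Remark 14.** For large $D/\varepsilon$ take $r=1$ and the largest admissible $M$. Then $\ln M\ge\Lambda/C$. Adding constant objectives carries the bound over to every $k$, and Markov's inequality carries it over to expected costs. So, for every fixed $k\ge2$, $\theta\in(0,1]$ and $n\ge4$, the worst-case expected number of solves over all problems with (A) and $n(\varepsilon)\le n$ has the exact order $\ln\ln(D/\varepsilon)$. This includes $k=3$, because Case 1 of Proposition 7 applies to all guesses up to $\Lambda$, and larger guesses are reached with exponentially small probability. ◇

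## 6. CONCLUSION

For a fixed number of objectives, and with the tolerance relaxed by a factor $1+\theta$, a convex front that is close to a polyhedron with $n$ vertices can be certified with almost the same number $n^{\lfloor k/2\rfloor}$ of scalar solves as an exact polyhedron. The extra factor is $\ln n+\ln\ln(D/\varepsilon)$, with one more double logarithm for $k=3$. For methods that see only objective vectors, the exponent is optimal, and so is the dependence on $\varepsilon$ for bounded $n$.

We have not shown that the product of the two lower bounds is necessary. We also do not know whether the relaxation of the tolerance or the additional factor for $k=3$ can be removed. The constants in the construction are large, and a practical variant remains to be developed.
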